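# EXACT INFORMATION LOSS OF INACCURATE AND DISCRETIZED PROBABILISTIC NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A layer of a probabilistic neural network maps its input to the logarithms of the posterior probabilities of $M$ mixture components. Grim proved that if the logarithms are regularized by a parameter $\delta$ and computed with an error below $\epsilon$, then less than $\delta+2\epsilon$ nats of information are lost. In the present paper we find the exact worst-case loss for all $\epsilon$ and $\delta$. For small $\epsilon$ it is about $\epsilon^2/2+2\epsilon\delta/e$. We then consider neurons with $J$ output values and determine their minimax loss up to a factor $1+o(1)$ as $M\to\infty$, uniformly in $J$, both for fixed thresholds and for thresholds adapted to the problem. This improves the worst-case bound of Adler, Tang and Polyanskiy by a factor of eight, removes its restriction on $J$, and supplies a matching lower bound. Optimally adapted binary neurons lose $(1/e+o(1))\ln M$ nats in the worst case.

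## 1 Introduction

In a probabilistic neural network each neuron represents one component of a finite mixture, and its output is a function of the posterior probability $w(m|\boldsymbol x)$ of that component. If these functions are one-to-one and exactly evaluated, the layer keeps all the Shannon information about the components (cf. [15]). In practice the outputs are inaccurate and take finitely many values, so some information is lost.

Grim [8, Theorem 5.1] considered transforms whose coordinates satisfy

$$|\mathrm T_m(\boldsymbol x)-\ln[w(m|\boldsymbol x)+w(m)\delta]|<\epsilon, \tag{1}$$

where $w(m)$ are the component weights. He bounded the loss by $\delta+2\epsilon$ and deduced a method of discretization. Binary neurons, for which the method is unsuitable, were discussed separately by Grim and Pudil [9].

In the limiting case $\delta=0$, condition (1) bounds a likelihood ratio. The sharp divergence bound is then known. It is the logarithm of Specht's ratio [14], and it also appears in work on reverse Jensen inequalities and on differential privacy (cf. [5], [6], [13]). For $\delta>0$ the ratio of two probabilities with the same output is unbounded, and this bound does not apply.

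Discretization has been studied extensively when the output may be any function of the whole posterior vector (cf. e.g. [4], [10], [11]). A neuron of the kind considered in [8] sees only its own probability. The closest work under this restriction is that of Adler, Tang and Polyanskiy [1]. For $M>4$ and $J\ge 8\ln(2\sqrt{M\ln M}+1)$ values per coordinate, their Theorem 4 bounds the worst-case divergence, and hence the information loss, by $(1+o(1))J^{-2}\ln^2M$. For a known distribution of the posterior vector they obtain the constant $1/24$, letting first $J$ and then $M$ tend to infinity. Their lower bound concerns a sum of single-coordinate losses, which can exceed the information loss. For distributions on the simplex it also leaves a gap of a factor of about two [1, Proposition 3].

We show that the supremum of the loss under (1) has a closed form. Unlike $\delta+2\epsilon$, it tends to zero with $\epsilon$ for every fixed $\delta$. We also find the asymptotically exact minimax loss of discrete neurons for every number of values, from two upwards.

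Sections 2 and 3 contain the notation and two one-dimensional lemmas. The exact fault-tolerant property is proved in Sec. 4. The discrete transforms are constructed in Sec. 5 and shown to be optimal in Sec. 6.

## 2 Finite mixtures and information loss

Let $F(\cdot|m)$, $m\in\mathcal M=\{1,\dots,M\}$, be probability distributions on a measurable space $\mathcal X$, with weights $w(m)>0$. We call this a *problem*. The input $\boldsymbol x$ has the mixture distribution $P=\sum_m w(m)F(\cdot|m)$, and we write $p_m=w(m|\boldsymbol x)$.

Any distribution $P$ of a probability vector $\boldsymbol p$ with positive means arises in this way. It suffices to take the simplex for $\mathcal X$ and to put $w(m)=E\,p_m$ and $F(d\boldsymbol p|m)=p_mP(d\boldsymbol p)/w(m)$.

For $p,q\ge0$ we denote

$$d(p,q)=p\ln\frac pq-p+q\ \ge 0, \tag{2}$$

with $d(0,q)=q$ and $d(p,0)=\infty$ for $p>0$. The log-sum inequality gives

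$$d(p'+p'',q'+q'')\le d(p',q')+d(p'',q''). \tag{3}$$

Let $\boldsymbol y=\mathbf T(\boldsymbol x)\in\mathcal Y$ be a measurable transform, possibly using independent randomization. The posterior probability of $m$ given $\boldsymbol y$ is $u_m(\boldsymbol y)=E\{p_m|\boldsymbol y\}$. The information loss is therefore

$$\Delta=I(\mathcal X,\mathcal M)-I(\mathcal Y,\mathcal M)=E\sum_{m}d(p_m,u_m(\boldsymbol y)). \tag{4}$$

For any nonnegative functions $q_m(\boldsymbol y)$ we have the standard identity $E\,d(p_m,q_m)=E\,d(p_m,u_m)+E\,d(u_m,q_m)$ (cf. [2]). Hence

$$\Delta\le E\sum_m d(p_m,q_m(\boldsymbol y)). \tag{5}$$

The numbers $q_m$ need not sum to one. If their sum is $s>0$, then $\ln s\le s-1$ gives

$$\sum_m p_m\ln\frac{p_m}{q_m/s}\le\sum_m d(p_m,q_m). \tag{6}$$

Let us note that upper bounds on $\Delta$ apply also to any classes $\omega\in\Omega$ sharing the components. Indeed, $\omega,m,\boldsymbol x,\boldsymbol y$ then form a Markov chain, so $I(\mathcal X,\Omega|\mathcal Y)\le I(\mathcal X,\mathcal M|\mathcal Y)=\Delta$.

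## 3 Rounding of a single coordinate

For $p>0$ we can write

$$d(p,q)=p\,\phi\Big(\ln\frac pq\Big),\qquad \phi(z)=z-1+e^{-z}. \tag{7}$$

For $h>0$ we define

$$v=\frac{h}{e^h-1},\qquad \sigma(h)=v-1-\ln v,\qquad \theta(h)=\ln\frac{\sinh(h/2)}{h/2}. \tag{8}$$

Here $\sigma(h)$ is the logarithm of Specht's ratio at $e^h$. Both $\sigma$ and $\theta$ are positive and continuous, and

$$\sigma\sim \frac{h^2}{8},\quad \theta\sim\frac{h^2}{24}\quad(h\to0),\qquad\quad \sigma\sim h,\quad\theta\sim \frac h2\quad(h\to\infty). \tag{9}$$

Consequently both lie within constant factors of $\min\{h,h^2\}$. Moreover, multiplying $h$ by a factor tending to one changes them by a factor tending to one, uniformly in $h$.

**Lemma 3.1**

Let $z_+=-\ln v$, $z_-=z_+-h$ and $\alpha=(1-v)/h$. Then $1/(2+h)\le\alpha\le1/2$, $\sigma(h)\le\min\{h,h^2/8\}$, and

$$\{z:\phi(z)\le\sigma(h)\}=[z_-,z_+],\qquad \frac1h\int_{z_-}^{z_+}\phi(z)\,dz=\theta(h). \tag{10}$$

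Further, whenever $z''-z'\ge h$,

$$\alpha\,\phi(z')+(1-\alpha)\,\phi(z'')\ge\sigma(h). \tag{11}$$

**Proof.** The bounds on $\alpha$ are equivalent to $e^h\ge1+h+h^2/2$ and $\tanh(h/2)\le h/2$. Differentiation gives $\sigma'(h)=h\alpha(1-\alpha)\le\min\{1,h/4\}$, which yields the bound on $\sigma$.

Since $e^{-z_+}=v$ and $e^{-z_-}=v+h$, the strictly convex function $\phi$ equals $\sigma(h)$ at both points. Its mean between them is $(z_-+z_+)/2=\theta(h)$. This proves (10).

Finally, $\phi'(z_-)=-(1-\alpha)h$ and $\phi'(z_+)=\alpha h$. Using the tangents at these points, we bound the left-hand side of (11) from below by $\sigma(h)+\alpha(1-\alpha)h(z''-z'-h)$. ∎

For neurons with few values we need the renewal function of the uniform distribution (cf. [7, Chap. XI]),

$$R(s)=\sum_{n\ge0}\Pr\{V_1+\dots+V_n\le s\},$$

where the $V_i$ are independent and uniform on $(0,1)$. It vanishes for $s<0$. On $[0,\infty)$ it is continuous and increasing, and

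$$R(s)=1+\int_{s-1}^{s}R(t)\,dt,\qquad R'(s)=R(s)-R(s-1), \tag{12}$$

the second equation holding for $s\ne0,1$. We have $R(0)=1$, $R(1)=e$, $R(2)=e^2-e$, and $R(s)\sim2s$ as $s\to\infty$.

For a finite set $C$ and $z\ge0$, let $[z]_C$ be the largest element of $C\cup\{0\}$ not exceeding $z$. The case $k=1$ of the next lemma is the minimax-regret pricing result of Bergemann and Schlag [3].

**Lemma 3.2**

Let $k\ge1$ be an integer and $\kappa=1/R(k)$.

(a) There is a random set $C\subset(0,1]$ of $k$ points such that $E\{z-[z]_C\}\le\kappa$ for every $z\in[0,1]$.

(b) There is a random variable $Z\in[0,1]$ such that $E\{Z-[Z]_C\}\ge\kappa$ for every set $C$ of at most $k$ points.

**Proof.** (a) Let $C=\{\kappa R(V+j):0\le j<k\}$, with $V$ uniform on $(0,1)$. For $z<\kappa$ the assertion is trivial. Otherwise $z=\kappa R(s)$ with $s\in[0,k]$. Then $[z]_C=\kappa R(s')$, where $s'$ is the largest point of $V+\mathbb Z$ not exceeding $s$. As $s'$ is uniform on $(s-1,s)$, Eq. (12) gives $E\{z-[z]_C\}=\kappa$.

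(b) Let $\mu$ be the measure on $[0,\infty)$ with distribution function $R$. Its only atom is at zero. Put $Z=\kappa R(k-b)$, where $b$ has the distribution $\kappa\mu$ on $[0,k]$.

Since $Z\in[\kappa,1]$, replacing the points of $C$ outside this interval by $\kappa$ does not decrease $[Z]_C$. Neither does adding points. We may thus assume that $C$ consists of the points $\kappa R(s_j)$, with $s_1,\dots,s_k\in[0,k]$. Then

$$E\{Z-[Z]_C\}=\kappa^2(\mu\times\mu)\{(a,b):a+b\le k,\ [a,k-b]\text{ contains no }s_j\}.$$

Let $\mathcal E=\{(a,b):k-1<a+b\le k\}$, which corresponds to intervals shorter than one. Let $W(s)$ be the measure of those pairs in $\mathcal E$ whose interval contains $s$. The union bound gives

$$E\{Z-[Z]_C\}\ge\kappa^2\Big[(\mu\times\mu)(\mathcal E)-\sum_{j=1}^kW(s_j)\Big]. \tag{13}$$

We claim that $W$ is constant on $[0,k]$. It is continuous there, because $\mu$ has no positive atoms. Explicitly,

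$$W(s)=\int_{(s-1,s]}[R(k-s)-R(k-1-a)]\,\mu(da).$$

At non-integer $s$ we obtain, by (12),

$$W'(s)=R'(s)[R(k-s)-R(k-s-1)]-R'(k-s)[R(s)-R(s-1)]=0.$$

Thus the right-hand side of (13) does not depend on $C$.

For the points $s_j=V+j-1$, equality holds in (13). Indeed, a closed subinterval of $[0,k]$ contains at most one of them if it is shorter than one, and at least one otherwise. For these points the left-hand side has average $\kappa$, by the calculation in (a). Hence the right-hand side equals $\kappa$. ∎

## 4 Exact fault-tolerant property

We now determine the largest loss compatible with (1). In the upper bound the terms $w(m)\delta$ may be replaced by any positive numbers with the same sum.

**Theorem 4.1**

Let $\epsilon>0$ and let $\delta_1,\dots,\delta_M>0$ have sum $\delta$. Suppose that a possibly randomized transform satisfies, almost surely,

$$|\mathrm T_m(\boldsymbol x)-\ln[w(m|\boldsymbol x)+\delta_m]|\le\epsilon,\qquad m\in\mathcal M. \tag{14}$$

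Then $\Delta\le\Lambda(\epsilon,\delta)$, where, with $v=2\epsilon/(e^{2\epsilon}-1)$,

$$\Lambda(\epsilon,\delta)=\begin{cases}v-1-\ln v+2\epsilon\delta e^{-v}, & 2\epsilon\delta\le e^{v},\\[2pt] \ln[(e^{2\epsilon}-1)\delta], & 2\epsilon\delta> e^{v}.\end{cases} \tag{15}$$

For all $\epsilon,\delta>0$, the number $\Lambda(\epsilon,\delta)$ is the supremum of $\Delta$ over all $M$, all problems and all transforms satisfying (1). This remains true for finite $\mathcal X$, uniform weights and deterministic transforms.

**Proof.** Put $h=2\epsilon$, $\sigma=\sigma(h)$ and $c=(e^h-1)\delta$. Since $ce^{-1-\sigma}=h\delta e^{-v}$, elementary minimization shows that

$$\Lambda(\epsilon,\delta)=\min_{\lambda\ge\sigma}\{\lambda+ce^{-1-\lambda}\}. \tag{16}$$

Fix $\lambda\ge\sigma$ and denote

$$l_m=\max\{e^{y_m-\epsilon}-\delta_m,\,0\},\qquad c_m=(e^h-1)\delta_m.$$

By (14) we have $l_m\le p_m\le e^hl_m+c_m$. We can therefore split $p_m=p_m'+p_m''$ with

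$$l_m\le p_m'\le e^hl_m,\qquad 0\le p_m''\le c_m.$$

Let $q_m'=l_me^{-z_-}$ and $q_m''=c_me^{-1-\lambda}$. Both are functions of $\boldsymbol y$. Eqs. (7) and (10) give $d(p_m',q_m')\le\sigma p_m'$, which is trivially true also for $l_m=0$. Further,

$$d(p_m'',q_m'')=p_m''\ln\frac{p_m''}{c_m}+\lambda p_m''+q_m''\le\lambda p_m''+q_m''.$$

In view of (3),

$$d(p_m,q_m'+q_m'')\le\lambda p_m+c_me^{-1-\lambda}. \tag{17}$$

Summing over $m$ and using (5) and (16), we obtain $\Delta\le\Lambda(\epsilon,\delta)$.

To prove sharpness, it is enough to approach $\Lambda$ under (14) with $\delta_m=w(m)\delta$. The strict inequality (1) is then obtained by slightly decreasing $\epsilon$, since $\Lambda$ is continuous.

Consider first a variable $\zeta$ equal to $e^hl$ with probability $a$ and to $l>0$ otherwise. Then $E\,d(\zeta,E\zeta)=g(a)E\zeta$, where $g$ is continuous and does not depend on $l$. Define $a^*\in(0,1)$ by

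$$\frac{1-a^*}{1-a^*+a^*e^h}=\alpha.$$

By (7) and (11), $g(a^*)\ge\sigma$.

Now take integers $n,N\ge2$, and multiples $a,b\in(0,1)$ of $1/n$ with $bc<1$. Put

$$\beta=\Big(1-\frac1N\Big)bc,\qquad l=\frac{N(1-\beta)}{1-a+ae^h}.$$

Let $\mathcal X=\mathcal M=\{1,\dots,N\}\times\mathbb Z_n$, and let $\boldsymbol x=(i,s)$ be uniformly distributed. For $m=(j,t)$ let $r\in\{0,\dots,n-1\}$ be the residue of $t-s$, and define

$$Mp_m=\begin{cases}e^hl,& j=i,\ r<an,\\ l,& j=i,\ r\ge an,\\ c,& j\ne i,\ r<bn,\\ 0,& j\ne i,\ r\ge bn.\end{cases} \tag{18}$$

The components with $j=i$ have total probability $1-\beta$, and the others have total probability $\beta$. By symmetry $w(m)=1/M$.

For fixed $i$ and $m$, the quantity $p_m+\delta/M$ takes two values. Their ratio is either $(e^hl+\delta)/(l+\delta)\le e^h$ or $(c+\delta)/\delta=e^h$. Let $\mathrm T_m$ be the midpoint of their logarithms. Then (14) holds and $\mathbf T$ depends only on $i$. Its loss is at least that of the map $(i,s)\mapsto i$, which by (4) equals

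$$(1-\beta)g(a)+\beta\ln\frac1b.$$

Let $n,N\to\infty$, $a\to a^*$ and $b\uparrow\min\{e^{-1-\sigma},1/c\}$. If $ce^{-1-\sigma}\le1$, the limit is at least $\sigma+ce^{-1-\sigma}$. Otherwise it is $\ln c$. These are the two cases of (15). ∎

Choosing $\lambda=\sigma(2\epsilon)$ and $\lambda=2\epsilon$ in (16), we see that for all parameters

$$\Lambda(\epsilon,\delta)\le\min\Big\{\frac{\epsilon^2}2+2\epsilon\delta,\ \ 2\epsilon+\frac\delta e\Big\}<\delta+2\epsilon. \tag{19}$$

For $\epsilon\to0$ and bounded $\delta$ we have $\Lambda\sim\epsilon^2/2+2\epsilon\delta/e$. For example, $\Lambda(0.1,0.1)\approx0.0131$, whereas $\delta+2\epsilon=0.3$. Let us note also that, by (6) and (17), the posterior distribution can be recovered from $\boldsymbol y$ within divergence $\Lambda$ at every input satisfying (14).

## 5 Discrete transforms with minimum information loss

A *discrete transform with $J$ values* is given by

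$$y_m=\psi_m(w(m|\boldsymbol x)),\qquad \psi_m:[0,1]\to\{1,\dots,J\}, \tag{20}$$

with measurable $\psi_m$. It is *stepwise* if all $\psi_m$ are nondecreasing, so that their cells are intervals. Rounding to midpoints in Theorem 4.1 gives the following assertion.

**Corollary 5.1**

Let $\delta>0$ and $h=J^{-1}\ln(1+M/\delta)$. The stepwise transform which divides the range of $\ln(p_m+\delta/M)$ into $J$ equal parts has loss at most $\Lambda(h/2,\delta)$ for every problem.

To describe the best possible discretization, we define

$$U(M,J)=\inf_{\psi}\sup_{P}\Delta,\qquad A(M,J)=\sup_{P}\inf_{\psi}\Delta, \tag{21}$$

where $\psi$ ranges over stepwise transforms with $J$ values and $P$ over problems with $M$ components. In $U$ the thresholds are universal, and in $A$ they are adapted to the problem.

**Theorem 5.2**

Let $M\to\infty$ and let $J=J(M)\ge2$ be arbitrary. Then

$$U(M,J)=(1+o(1))\;\sigma\Big(\frac{\ln M}{J}\Big), \tag{22}$$

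$$A(M,J)=(1+o(1))\;\theta\Big(\frac{2\ln M}{R(J-1)}\Big). \tag{23}$$

Both formulas remain true if only problems with uniform weights are admitted. If $\ln\ln J=o(\ln M)$, they also remain true when all discrete transforms (20) are admitted, monotone or not.

The following special cases, each valid up to a factor $1+o(1)$, are obtained from (9).

| Number of values | Universal thresholds | Adapted thresholds |
|---|---|---|
| $J=2$ | $(\ln M)/2$ | $(\ln M)/e$ |
| $J=3$ | $(\ln M)/3$ | $(\ln M)/(e^2-e)$ |
| $J\sim(\ln M)/h$ | $\sigma(h)$ | $\theta(h)$ |
| $J/\ln M\to\infty$ | $(\ln M)^2/(8J^2)$ | $(\ln M)^2/(24J^2)$ |

Passing to subsequences, we may assume throughout the proof that $J$ is either constant or tends to infinity.

**Proof of the upper bounds.** Suppose first that $J$ is constant. Corollary 5.1 with $\delta=1$, together with (19), gives $U\le J^{-1}\ln(1+M)+1$. This is the upper bound in (22).

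For (23), take the random set $C$ of Lemma 3.2(a) with $k=J-1$. For $p=M^{z-1}$, $z\in[0,1]$, put $q=M^{[z]_C-1}$. For $p<1/M$ put $q=1/M$. Then $q$ is a nondecreasing function of $p$ with at most $J$ values. In the first range $d(p,q)\le p(z-[z]_C)\ln M$, and in the second $d(p,q)\le1/M$. We apply (5) and average over $C$. For each problem some realization of $C$ is at least as good as the average, so

$$A(M,J)\le\frac{\ln M}{R(J-1)}+1. \tag{24}$$

Suppose now that $J\to\infty$. We use quadratic spacing near zero and geometric spacing elsewhere, which is the shape of the compander in [1]. Let $1\le K\le J-2$. Divide $[0,1/M)$ into $K$ cells with endpoints $j^2/(MK^2)$, $0\le j\le K$. If $q$ is the midpoint of the $j$-th cell and $p$ lies in that cell, then

$$d(p,q)\le\frac{(p-q)^2}{q}\le\frac1{MK^2}\cdot\frac{(2j-1)^2}{(2j-1)^2+1}\le\frac1{MK^2}.$$

For $p\ge1/M$, divide the range of $\ln p$ into $J-K$ cells of equal length $h$. To a cell with left endpoint $t$ assign $q=e^{t-z_-}$. By (10), $d(p,q)\le p\,\sigma(h)$. Hence

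$$U(M,J)\le\sigma\Big(\frac{\ln M}{J-K}\Big)+\frac1{K^2}. \tag{25}$$

Alternatively, use for $\ln p$ a grid of step $h=(\ln M)/(J-K-1)$ with a uniform random shift, as in dithering (cf. [12]). At most $J-K$ of its cells are needed. For each $p\ge1/M$, the variable $\ln(p/q)$ is now uniform on $[z_-,z_+]$, so $d(p,q)$ has mean $p\,\theta(h)$. Choosing for each problem a shift at least as good as the average, we obtain

$$A(M,J)\le\theta\Big(\frac{\ln M}{J-K-1}\Big)+\frac1{K^2}. \tag{26}$$

Take $K=\lceil\gamma J\rceil$ with a small fixed $\gamma>0$. For $h=(\ln M)/J$ we have $K^{-2}=o(\min\{h,h^2\})$, so the last terms in (25) and (26) are negligible. Now let $\gamma\to0$, using the remarks after (9) and $R(J-1)\sim2J$. This gives the upper bounds in (22) and (23). ∎

## 6 Lower bounds for discrete transforms

The posterior probabilities sum to one, so the output of one neuron may reveal information discarded by another. Lower bounds for single coordinates therefore cannot simply be added. We construct problems in which all but two coordinates are essentially independent, and show that the remaining two reveal a negligible amount.

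Fix $0<\gamma<1/6$ and put $L=(1-\gamma)\ln M$. Given probability distributions $\nu_1,\dots,\nu_M$ on $[0,L]$, we define independent variables $\xi_m$ by

$$\xi_m=\frac{e^z}{M}\quad\text{with probability }(1-2\gamma)e^{-z}\nu_m(dz),\qquad \xi_m=0\quad\text{otherwise}. \tag{27}$$

Thus $\xi_m\le M^{-\gamma}$, $E\xi_m=(1-2\gamma)/M$ and $\Pr\{\xi_m=0\}\ge2\gamma$.

**Lemma 6.1**

Consider, as $M\to\infty$, a sequence of discrete transforms with $J$ values which satisfies one of the following conditions:

(i) $\ln\ln J=o(\ln M)$;

(ii) the transforms are stepwise and all cells have length at most $2M/J$.

Let $\nu_m$ and $\tau,\ell>0$ depend on $M$, with $\tau/\ell\le M^{\gamma/2}$, and put $B=\tau M^{-\gamma}$. Suppose that for all $m$ and all functions $q:\{1,\dots,J\}\to[0,\infty)$,

$$M\,E\min\{d(\xi_m,q(\psi_m(\xi_m))),B\}\ge\ell. \tag{28}$$

Then for all large $M$ there is a problem with uniform weights for which $\Delta\ge(1-6\gamma)\ell$. The problem depends only on $\gamma$ and $\nu_1,\dots,\nu_M$.

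**Proof.** We first construct the problem. Choose a uniformly random ordered pair $(i,j)$ of distinct indices and a variable $V$ uniform on $[0,\gamma]$, independently of each other and of the $\xi_m$. Denote

$$\mathcal N=\mathcal M\setminus\{i,j\},\qquad S=\sum_{m\in\mathcal N}\xi_m,\qquad G=\{S\le1-\gamma\}.$$

Given $(i,j)$, the sum $S$ has mean $(1-2\gamma)(1-2/M)$ and variance at most $M^{-\gamma}$. Hence $\Pr(G)\to1$, and $E\{|1-S|\mid i,j\}\le3\gamma$ for large $M$. On $G$ we define a probability vector by

$$p_m=\xi_m\quad(m\in\mathcal N),\qquad p_i=V,\qquad p_j=1-S-V.$$

Distinguishing the cases $m\in\mathcal N$, $m=i$ and $m=j$, we get

$$E\{p_m1_G\}\le\frac{(1-2\gamma)+\gamma+3\gamma}{M}=\frac{1+2\gamma}M.$$

Take the measure $\Pr\{G,\ \boldsymbol p\in\cdot\,\}/(1+2\gamma)$ on the simplex. For each $m$, add at the $m$-th vertex the mass needed to make the integral of $p_m$ equal to $1/M$. The resulting measure $P$ has total mass one, and it defines a problem with uniform weights.

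Let $u_m(\boldsymbol y)$ be the output posteriors of this problem, set to zero at outputs of probability zero. By (4),

$$\Delta\ge\frac{E\{1_GD\}}{1+2\gamma},\qquad D=\sum_{m\in\mathcal N}\min\{d(\xi_m,u_m(\boldsymbol y)),B\}. \tag{29}$$

Next we bound the number of possible values of $y_j$. Let $\mathcal B$ be the $\sigma$-algebra generated by $i$, $j$, $V$ and the labels $y_m=\psi_m(\xi_m)$, $m\in\mathcal N$. It determines every output except $y_j$. We form a $\mathcal B$-measurable list of $N$ candidates which contains $y_j$ whenever $G$ occurs.

In case (i) we list all values and put $N_0=J$. In case (ii), the pair $(i,j)$ and the labels confine $1-S$ to a closed interval $H$ of length at most $2M^2/J$, independent of $V$. We list the cells of $\psi_j$ meeting $H-V$. Each threshold of $\psi_j$ lies in $H-V$ with probability at most $2M^2/(\gamma J)$. Thus $EN\le1+2M^2/\gamma$, and we put $N_0=M^3$. In both cases

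$$\Pr\{N>N_0\}\to0,\qquad \ln N_0=o(M^{\gamma/2}).$$

Finally, we show that $D$ is unlikely to be small for any candidate. Put $\rho=\gamma/B$ and

$$\chi_m(y)=\inf_{q\ge0}E\{\min\{d(\xi_m,q),B\}\mid\psi_m(\xi_m)=y\}.$$

By (28), $E\chi_m(\psi_m(\xi_m))\ge\ell/M$. Conditionally on $\mathcal B$, the variables $\xi_m$, $m\in\mathcal N$, are independent. Once a candidate is substituted for $y_j$, all the $u_m$ are constants. We sum over the candidates and use $e^{-x}\le1-(1-\gamma)x$ for $0\le x\le\gamma$, obtaining

$$E\{1_Ge^{-\rho D}\mid\mathcal B\}\le N\prod_{m\in\mathcal N}[1-(1-\gamma)\rho\chi_m(y_m)].$$

The factors are nonnegative, and they are independent given $(i,j)$. Therefore, for large $M$,

$$E\{1_G1_{\{N\le N_0\}}e^{-\rho D}\}\le N_0e^{-(1-\gamma)(1-2/M)\rho\ell}\le N_0e^{-(1-2\gamma)\rho\ell}.$$

Markov's inequality yields

$$\Pr\{G,\ N\le N_0,\ D<(1-3\gamma)\ell\}\le N_0e^{-\gamma\rho\ell}\le N_0\exp(-\gamma^2M^{\gamma/2})\to0.$$

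So with probability tending to one, $G$ occurs and $D\ge(1-3\gamma)\ell$. Since $(1-3\gamma)/(1+2\gamma)>1-6\gamma$, the assertion follows from (29). ∎

**Proof of the lower bounds in Theorem 5.2.** Consider any sequence of admitted transforms. If nonmonotone transforms are admitted, condition (i) holds by assumption. Otherwise we subdivide the cells at the multiples of $1/\lceil J/M\rceil$. This cannot increase the loss, and it raises $J$ by a factor of at most $1+1/M$. The new transform satisfies (ii), and nothing changes when $J\le M$. By the remarks after (9), we may keep the symbol $J$ for the new number of values.

It remains to choose $\nu_m$ and verify (28). Given $m$ and $q$, write

$$Mq(\psi_m(e^z/M))=e^{t(z)}.$$

The function $t$ has at most $J$ values. We allow the value $-\infty$, with $\phi(\infty)=\infty$. By (7), (27) and $B\ge\tau\xi_m$, the left-hand side of (28) is at least

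$$(1-2\gamma)\int\min\{\phi(z-t(z)),\tau\}\,\nu_m(dz)+2\gamma\min\{Mq(\psi_m(0)),\ \tau M^{1-\gamma}\}. \tag{30}$$

*Universal thresholds.* Let $h=L/J$. Among the $J+1$ points $0,h,\dots,Jh$ there are two, $z'<z''$, with $\psi_m(e^{z'}/M)=\psi_m(e^{z''}/M)$. Let $\nu_m$ give them the masses $\alpha$ and $1-\alpha$, and put $\tau=(2+h)\sigma(h)$.

If neither term of the integral in (30) is truncated, the integral is at least $\sigma(h)$ by (11). If one is truncated, the same bound holds because both masses are at least $1/(2+h)$. Thus (28) holds with

$$\ell=(1-2\gamma)\,\sigma(L/J),\qquad \tau/\ell=O(\ln M).$$

*Adapted thresholds, $J\to\infty$.* Let every $\nu_m$ be uniform on $[0,L]$, and put $h=L/J$, $\tau=\sigma(h)$. We have $\min\{\phi,\tau\}=\tau-(\tau-\phi)^+$. Since $t$ has at most $J$ values, the integral in (30) is at least

$$\tau-\frac JL\int_{-\infty}^{\infty}(\tau-\phi(z))^+dz=\theta(h),$$

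by (10). Thus (28) holds with

$$\ell=(1-2\gamma)\,\theta(L/J),\qquad \tau/\ell=O(1).$$

*Adapted thresholds, $J$ constant.* Let every $\nu_m$ be the distribution of $LZ$, with $Z$ from Lemma 3.2(b) for $k=J-1$. Put $\tau=L$ and $\eta=2\ln L$.

If $Mq(\psi_m(0))>L^2$, the second term of (30) exceeds $L$ for large $M$. Otherwise at most $J-1$ of the numbers $\ln(Mq(y))-\eta$ are positive. Let $C$ be the set of these positive numbers. For $z\in[0,L]$ there are two possibilities:

- If $t(z)-\eta>z$, then $\phi(z-t(z))\ge\phi(-\eta)\ge L$ for large $M$.
- If $t(z)-\eta\le z$, then $t(z)-\eta\le[z]_C$, and so $\phi(z-t(z))\ge z-t(z)-1\ge z-[z]_C-\eta-1$.

In both cases the integrand in (30) is at least $z-[z]_C-\eta-1$. By Lemma 3.2(b), condition (28) holds for large $M$ with

$$\ell=(1-2\gamma)\Big(\frac{L}{R(J-1)}-2\ln L-1\Big),\qquad \tau/\ell=O(1).$$

In all three cases Lemma 6.1 gives $\Delta\ge(1-6\gamma)\ell$ for a problem with uniform weights. In the last two cases the problem does not depend on the transform, so the bound applies to transforms chosen nearly optimally for it. Letting $M\to\infty$ and then $\gamma\to0$, and using (9) and $R(s)\sim2s$, we obtain the lower bounds in (22) and (23). ∎

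## 7 Concluding remarks

Theorem 4.1 gives the best bound on the information loss that can be stated in terms of $\epsilon$ and $\delta$ alone. Theorem 5.2 gives the corresponding limit for discretization. To guarantee a fixed loss $\eta>0$ for all problems, $(1+o(1))(\ln M)/\sigma^{-1}(\eta)$ values per neuron are necessary and sufficient. In particular, binary neurons may lose a fixed fraction of the entropy $\ln M$. This is compatible with [9], which concerns posterior probabilities that are already nearly binary.

The estimates behind (22) hold for each posterior vector separately. In view of (5) and (6), formula (22) therefore also gives the least worst-case divergence attainable by coordinatewise quantization of a probability vector, with any decoder. This is the quantity bounded in [1, Theorem 4].

Let us remark that both optimality results use a growing number of components. We have not determined the exact worst-case loss for a prescribed finite $M$. Nor have we treated nonmonotone coordinate functions when $\ln J$ grows as a power of $M$ or faster.
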